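# A Two-Thirds Threshold for Adaptive Fastest-$k$ Learning from Anonymous Gradient Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master minimizes the average of $n$ losses, one per worker. At each iteration it chooses a model and a number $k$, and receives the average gradient of the $k$ fastest workers. Kas Hanna et al. showed that varying $k$ improves the error-runtime trade-off of stochastic gradient descent (SGD). We ask how far any method can go with the same information. We assume that response times are *iid*, that the master sees only the averages, and that $K\le k\le n-K$. For $K\to\infty$ and $K=o(n)$, we prove that the number of iterations needed to recover a full gradient exactly is $\binom nK^{2/3+o(1)}$. The recovery algorithm alternates between $k=K$ and $k=n-K$, and uses exact arithmetic and exhaustive search. The same threshold marks the end of the $1/t$ rate on smooth, strongly convex losses. Down to normalized error $\binom nK^{-2/3+o(1)}$, we prove an error-runtime lower bound for every adaptive algorithm. A fixed $k$ attains its leading constant when the condition number is one.

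## I. Introduction

A master wants to minimize $F=\frac1n\sum_{i=1}^nF_i$, where $F_i:\mathbb R^d\to\mathbb R$ is the loss on the data stored at worker $i$. At iteration $j$ it broadcasts a model $\mathbf w_j$ and waits for the set $R_j$ of the $k_j$ fastest workers. This yields

$$\hat{\mathbf g}_j=\frac1{k_j}\sum_{i\in R_j}\nabla F_i(\mathbf w_j).\tag{1}$$

A small $k_j$ gives a short iteration, and a large $k_j$ gives an accurate gradient. Kas Hanna, Bitar, Parag, Dasari and El Rouayheb [1] derive the times at which $k$ should be raised to optimize an upper bound for fixed-step SGD. They also give a practical rule based on inner products of consecutive averages. Both their update and this rule access the data only through (1).

We study everything that can be done with (1), including arbitrary step sizes, momentum, stationarity tests and rules for choosing $k$. We require

$$K\le k_j\le n-K.\tag{2}$$

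Thus every iteration aggregates at least $K$ workers and tolerates at least $K$ stragglers. The linear regression experiment of [1] has this form, with $n=50$ and $K=10$.

Because the data are fixed, the noise in (1) takes finitely many values. A master may therefore decode the noise instead of averaging it out, and the usual statistical lower bounds do not apply. The question is when decoding becomes possible.

### A. Related work

*1) Distributed SGD.* Dutta, Wang and Joshi [2] also adapt $k$, and Egger, Kas Hanna and Bitar [3] adapt it jointly with the computation load. These works optimize upper bounds for specific updates. Tyurin and Richtárik [4] and Begunov and Tyurin [5] prove time lower bounds for parallel methods. In their models every gradient computation has fresh noise, so their bounds do not address our question.

*2) Finite sums.* When worker identities are visible, methods such as SAGA [6] converge linearly. The closest results to ours concern one anonymous worker per iteration, that is, $k=1$. There Arjevani [7] proves that $\Omega(n^2)$ iterations are needed for error of order $n^{-2}$. Arjevani, Daniely, Jegelka and Lin [8] recover the exact gradient in $O(n^2\log n)$ iterations and use it to obtain linear convergence. We borrow the latter idea. We know of no published counterpart of their threshold for averages of many workers.

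*3) Additive number theory and other tools.* Our Lemma 1 is in the spirit of the Erdős–Fuchs theorem [9] and of work on differences of representation functions [10]. Our hard instance draws one random point from each of a sequence of intervals, as do the converses to that theorem in [11], [12]. We also use conditioned Bernoulli sampling [13], the Weiss–Weinstein bound [14], and sample compression [15].

### B. Our contributions

For $C_0\le K\le n/C_0$, with $C_0$ an absolute constant, we show that exact gradient recovery under (2) takes

$$(n/K)^{2K/3}\,e^{O(K+\ln n)}$$

iterations (Theorem 1). Down to the corresponding accuracy, we bound the error-runtime trade-off of every algorithm, with a constant that cannot be improved (Theorem 2). At smaller errors $\varepsilon$, the number of iterations needs to grow only polylogarithmically in $1/\varepsilon$ (Theorem 3).

The freedom to vary $k$ drives the upper bound. A sum over $n-K$ workers equals the total minus a sum over $K$ workers. Using both sizes therefore reduces gradient recovery to detecting a translation of the law of a random $K$-subset sum. We determine how close such a law can be to its own translate, and this gives the exponent $2/3$.

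## II. Preliminaries

Response times are *iid* across workers and iterations, and ties are broken uniformly at random. Hence $R_j$ is a uniform $k_j$-subset, independent of the sorted response times.

The class $\mathcal F=\mathcal F(c,L,\sigma,\Delta)$ consists of the instances for which $F$ is $c$-strongly convex and $L$-smooth, $F(\mathbf 0)-F^\star\le\Delta$, and

$$\frac1n\sum_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\sigma^2\quad\text{for all }\mathbf w.$$

All four parameters are positive. Our $\sigma^2$ corresponds to $\sigma^2/s$ in [1]. The average (1) is unbiased and has variance at most $\sigma^2v_k$, where

$$v_k=\frac{n-k}{k(n-1)}.$$

An *algorithm* chooses each $(\mathbf w_j,k_j)$, and its output $\hat{\mathbf w}$, from the past averages, the past sorted response times, and its own randomness. It knows all parameters and has unlimited computing power. It sees neither the sets $R_j$ nor the data.

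The values $k_j$ lie in a nonempty set $\mathcal K\subseteq\{K,\dots,n-K\}$. An iteration costs $\mu_k\in(0,\infty)$, and an algorithm has *runtime at most $t$* if $\sum_j\mu_{k_j}\le t$ on every run. For wall-clock time, $\mu_k=\mathbb E[X_{(k)}]$ is the mean $k$-th smallest response time, as in [1, Theorem 1]. Remark 1 treats a real deadline. The choices $\mu_k=k$ and $\mu_k=n+k$ give the two communication costs of [1]. Put

$$\Gamma=\min_{k\in\mathcal K}v_k\mu_k.$$

**Proposition 1** (Known rates for fixed $k$). *On $\mathcal F$, SGD with suitable step sizes and averaging has expected error $O\big(\frac Lc\Delta e^{-cj/(4L)}+\frac{\sigma^2v_k}{cj}\big)$ after $j$ iterations [16]. If $L=c$, the step sizes $1/(cj)$ give expected error at most $\sigma^2v_k/(2cj)$.*

The second statement holds because $cj(\mathbf w_j-\mathbf w^\star)$ is then a sum of $j$ orthogonal noise terms.

For discrete laws, write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Their *affinity* is $\sum_x\sqrt{P(x)Q(x)}=1-H^2/2$. Given $a=(a_1,\dots,a_n)$, let $P_{a,k}$ be the law of $\sum_{i\in R}a_i$ for a uniform $k$-subset $R$. We write $P+\delta$ for a translate of $P$, and $e_k$ for the $k$-th elementary symmetric polynomial.

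The constants $C,c_0$, and those implicit in $\lesssim$ and $\asymp$, are absolute and may change between lines. In the lemmas, theorems and proofs, $o(1)$ tends to zero as $K\to\infty$, uniformly in all other parameters.

## III. Theoretical Analysis

Proofs are deferred to Section V. For a sufficiently large absolute constant $C_0$, we assume $C_0\le K\le n/C_0$ and define

$$N_-=n^{-9}\Big(\frac n{C_0K}\Big)^{2K/3},\qquad N_+=n^{3}\Big(\frac{C_0n}K\Big)^{2K/3}.$$

The first lemma says that no subset-sum law is too close to a translate of itself.

**Lemma 1** (Every subset-sum law is rough). *Let $6\le k\le n/7000$. For all $a_1,\dots,a_n\in\mathbb R^d$ and all $\delta\ne0$,*

$$H^2(P_{a,k},P_{a,k}+\delta)\ge\frac1{\ln^2n}\Big(\frac k{3000\,n}\Big)^{2k/3}.$$

The second lemma shows that this exponent is optimal. It gives one data set whose subset sums respond to a unit shift no more than Gaussians of the same variance do, to leading order and for all allowed $k$ at once.

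**Lemma 2** (A smooth data set). *There are integers $a_1,\dots,a_n$, with empirical variance $\sigma_a^2$, such that $n^2(1+N_-)=o(\sigma_a^2)$ and*

$$H^2(P_{a,k},P_{a,k}+1)\le\frac{1+o(1)}{4k^2v_k\sigma_a^2}\qquad\text{for all }K\le k\le n-K.$$

**Theorem 1** (Threshold for exact recovery).

*(a) For every integer $J\ge N_+$, Algorithm 1 below uses at most $J$ iterations, all with $k\in\{K,n-K\}$, and returns $\nabla F(\mathbf w)$ exactly with probability at least $1-e^{-2J/N_+}$.*

*(b) No algorithm that obeys (2) and uses at most $N_-$ iterations returns $\nabla F(\mathbf 0)$ exactly with probability at least $2/3$ on every instance of $\mathcal F$.*

If $K\to\infty$ and $K=o(n)$, both $N_-$ and $N_+$ equal $\binom nK^{2/3+o(1)}$. In particular, the master can decode after seeing a vanishing fraction of the subsets.

**Theorem 2** (Error vs. runtime of every adaptive algorithm). *Let*

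$$E(t)=\Big(\frac{2ct}{\sigma^2\Gamma}+\frac{\pi^2}{\Delta}\Big)^{-1},$$

*and suppose that $E(t)\ge\sigma^2/(cN_-)$. For every algorithm with runtime at most $t$, some one-dimensional least-squares instance in $\mathcal F$ satisfies*

$$\mathbb E[F(\hat{\mathbf w})-F^\star]\ge(1-o(1))\,E(t).$$

Let $k^\star$ attain $\Gamma$. Consider times in the range of Theorem 2 with $t\gg\mu_{k^\star}$ and $t\gg\sigma^2\Gamma/(c\Delta)$. For $L=c$, Proposition 1 shows that the minimax error is

$$(1+o(1))\,\frac{\sigma^2}{2ct}\min_{k\in\mathcal K}\frac{(n-k)\mu_k}{k(n-1)},$$

and that the fixed choice $k^\star$ attains it. For $L>c$, this choice is optimal up to an absolute constant once the exponential term in Proposition 1 is negligible. In this range, varying $k$ can thus shorten the transient, but it cannot improve the order of the worst-case error afterwards.

Theorem 2 also covers windows such as $\mathcal K=[n/5,4n/5]\cap\mathbb Z$. Taking $K=\lfloor n/(2C_0)\rfloor$ gives the bound down to error $e^{-\Omega(n)}\sigma^2/c$.

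**Example 1** (Exponential response times). Let the response times be exponential with rate one, so that $\mu_k=\sum_{i=n-k+1}^n1/i$. With $s=n-k$, the number $(n-1)v_k\mu_k$ is the mean of $s/(s+i)$ over $1\le i\le n-s$. This mean increases with $s$, so $k^\star=n-K$ for the full window.

Take $K=\lceil\sqrt n\rceil$, $L=c$ and $\Delta=\sigma^2/c$, and fix a small $\epsilon>0$. The minimax error is

$$(1+o(1))\frac{\sigma^2\ln n}{4c\,n^{3/2}\,t}\qquad\text{for }\ \ln^2n\le t\le n^{(1/3-\epsilon)\sqrt n}.$$

For $t\ge n^{(1/3+\epsilon)\sqrt n}$, Theorem 3 below bounds it by $\frac{2\sigma^2}c\exp\big(-t\,n^{-(1/3+o(1))\sqrt n}\big)$.

## IV. Alternating Fastest-$k$ Algorithm

The algorithm treats the gradients at a fixed model as $n$ unknown vectors. It need not identify them, since only their sum matters.

**Algorithm 1** (input: a model $\mathbf w$ and a budget $J$).

1. Put $N=\lfloor J/2\rfloor$. For $j=1,\dots,N$, run one iteration at $\mathbf w$ with $k=K$ and one with $k=n-K$. Multiply each average by its $k$ to obtain a pair of sums $Y_j$.
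2. Enumerate all lists of $n$ equations, with repetitions allowed, of the form "$\sum_{i\in R}a'_i$ equals a specified observed sum", where $R\subseteq\{1,\dots,n\}$. The minimum-norm least-squares solution $a'$ of each list is a *candidate*.
3. Choose a candidate maximizing $\prod_jQ_{a'}(Y_j)$, where $Q_{a'}=P_{a',K}\otimes P_{a',n-K}$.
4. Return $\frac1n\sum_ia'_i$.

To optimize, project the output onto the ball of radius $\sigma$ around the first observed $(n-K)$-average. Call the result $\tilde{\mathbf g}$, and update $\mathbf w\leftarrow\mathbf w-\tilde{\mathbf g}/L$, starting from $\mathbf 0$.

**Theorem 3** (Convergence beyond the threshold). *Suppose that $K,n-K\in\mathcal K$ and $J\ge N_+$. On $\mathcal F$, the expected error after $T$ such updates is at most*

$$(1-c/L)^T\Delta+\frac{2\sigma^2}c\,e^{-2J/N_+}.$$

*Hence $O\big(N_+\frac Lc\ln(2+\frac\Delta\varepsilon)\ln(2+\frac{\sigma^2}{c\varepsilon})\big)$ iterations suffice for expected error $\varepsilon$.*

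Algorithm 1 needs exact arithmetic and exhaustive search. Its purpose is to locate the information-theoretic limit, and we do not propose it for practical use.

## V. Proofs

### A. Proof of Lemma 1

Put $P=P_{a,k}$, $P'=P+\delta$ and $H=H(P,P')$. The group generated by $a_1,\dots,a_n,\delta$ is free abelian of finite rank. It therefore has a homomorphism to $\mathbb Z$ that is injective on the union of the supports of $P$ and $P'$. So we may assume that all $a_i$ and $\delta\ne0$ are integers.

*Step 1: reduction to $\ell^2$.* Along the progression of step $\delta$ through its largest atom, $P$ rises from $0$ to $\|P\|_\infty$ and returns to $0$. With Cauchy–Schwarz, this gives $2\|P\|_\infty\le\|P-P'\|_1\le2H$. Hence

$$\|P-P'\|_2^2\le4\|P\|_\infty H^2\le4H^3.\tag{3}$$

For $\theta\in\mathbb R/\mathbb Z$, let $p(\theta)=\sum_je^{2\pi\mathrm ia_j\theta}$, and let $e_k(\theta)$ be $e_k$ evaluated at these $n$ exponentials. With $W(\theta)=|1-e^{2\pi\mathrm i\delta\theta}|$, Parseval's identity gives

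$$\binom nk^2\|P-P'\|_2^2=\int W^2|e_k|^2.\tag{4}$$

*Step 2: a set where $e_k$ is large.* Put $h=\lfloor k/3\rfloor\ge\max(2,k/4)$ and $\Lambda=\sqrt{hn/12}\ge12k$. Define

$$G=\{\theta:\ |p(\theta)|\ge\Lambda,\ \ |p(j\theta)|\le j|p(\theta)|\text{ for all }j\ge1\}.$$

We claim that $|e_m|\ge|p||e_{m-1}|/(2k)$ on $G$ for $1\le m\le k$. If this holds below $m$, then $|e_{m-j}|\le6^{1-j}|e_{m-1}|$ for $1\le j\le m$. Newton's identity $me_m=\sum_{j=1}^m(-1)^{j-1}p(j\theta)e_{m-j}$ now gives

$$m|e_m|\ge|p||e_{m-1}|\Big(1-\sum_{j\ge2}j\,6^{1-j}\Big)=\frac{14}{25}|p||e_{m-1}|.$$

The claim follows by induction. Thus

$$|e_k|\ge\big(|p|/(2k)\big)^k\quad\text{on }G.\tag{5}$$

*Step 3: this set carries a lower moment.* The integral $\int|p|^{2h}$ counts pairs of $h$-tuples of indices with equal sums. Pairing tuples of distinct indices with their permutations gives

$$\int|p|^{2h}\ge h!\,(n/2)^h\ge2^h\Lambda^{2h}.$$

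So the integral of $(|p|/\Lambda)^{2h}$ over $\{|p|\ge\Lambda\}$ is at least $3$.

Let $\Phi=(|p|/\Lambda)^{2h}\mathbf 1_G$. If $|p(\theta)|\ge\Lambda$, choose $j\ge1$ maximizing $|p(j\theta)|/j$. Then $j\theta\in G$ and $|p(j\theta)|\ge j|p(\theta)|$. Consequently,

$$(|p(\theta)|/\Lambda)^{2h}\le\sum_{j\ge1}j^{-2h}\Phi(j\theta).$$

Multiplication by $j$ preserves Haar measure, and $\sum j^{-4}<3/2$. Hence $\int\Phi\ge2$.

*Step 4: from the lower moment to the $2k$-th.* Let $U$ be the set where $\delta\theta$ is at distance more than $n^{-k}/2$ from $\mathbb Z$. Its complement has measure $n^{-k}$, and $\Phi\le n^k$, so $\int_U\Phi\ge1$. Since $W\ge4\operatorname{dist}(\delta\theta,\mathbb Z)$, we also have $\int_UW^{-1}\le(k\ln n)/2$. Hölder's inequality yields

$$1\le\Big(\int_U\Phi\Big)^3\le\int\Phi^3W^2\cdot\Big(\frac{k\ln n}2\Big)^2.$$

As $6h\le2k$, inequality (5) gives

$$\int W^2|e_k|^2\ge\Big(\frac\Lambda{2k}\Big)^{2k}\int\Phi^3W^2\ge\frac4{(k\ln n)^2}\Big(\frac n{192k}\Big)^k.$$

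Combine this with (3), (4), $\binom nk\le(en/k)^k$ and $k^2\le2^k$. We obtain $H^3\ge(k/(3000n))^k/\ln^2n$, which implies the lemma. ∎

### B. Proof of Lemma 2

Let $M\ge1$ be an integer, to be chosen in Step 6. Draw the $a_j$ independently and uniformly from $\{(j-1)M,\dots,jM-1\}$. Put $b_j=a_j/M\in[j-1,j)$. Every realization has $\sigma_a^2\asymp n^2M^2$.

By complementation it suffices to treat $K\le k\le n/2$. Fix such a $k$ and write $P=P_{a,k}$. Estimates in which no expectation over $a$ appears hold for every realization.

*Step 1: tilting.* For $0\le\lambda\le1/k$, let $\ell=\min(n,2/\lambda)\ge2k$. Let $\xi_j$ be independent Bernoulli variables with means

$$p_j=\frac{ye^{-\lambda b_j}}{1+ye^{-\lambda b_j}},$$

where $y>0$ is determined by $\sum p_j=k$. Define

$$\nu_j=p_j(1-p_j),\quad V=\sum\nu_j,\quad\bar b=\frac1V\sum\nu_jb_j,\quad\tau^2=\sum\nu_j(b_j-\bar b)^2,\quad m=\sum p_jb_j.$$

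When needed, a subscript on $V,\tau,m$, or on $\omega$ below, gives the value of $\lambda$.

The $p_j$ are nonincreasing, so $p_{2k}\le1/2$ and $y\le e^2$. Also $\sum_{j\le n}j^re^{-\lambda j}\asymp\ell^{r+1}$ for $r=0,1,2,3$. It follows that $1-p_j\asymp1$, $y\asymp k/\ell$, and

$$\nu_j\asymp p_j\asymp\frac k\ell e^{-\lambda j},\quad V\asymp k,\quad\bar b\lesssim\ell,\quad m\lesssim k\ell,\quad\tau^2\asymp k\ell^2,\quad\sum\nu_j|b_j-\bar b|^3\lesssim k\ell^3.\tag{6}$$

Let $f(x)=\Pr(\sum\xi_j=k,\ \sum\xi_ja_j=x)$. All $k$-subsets with sum $x$ have the same probability, so

$$P(x)=\omega\,e^{\lambda(x/M-m)}f(x),\qquad\omega=\frac{e^{\lambda m}}{\binom nky^k\prod_j(1-p_j)}.\tag{7}$$

Differentiating $\sum p_j=k$ in $\lambda$ gives $y'/y=\bar b$. Hence $m'=-\tau^2$ and $(\ln\omega)'=-\lambda\tau^2$. By Stirling's formula and (6),

$$\omega=\omega_0\exp\Big(-\int_0^\lambda s\tau_s^2\,ds\Big),\qquad\omega_0=(1+o(1))\sqrt{2\pi V_0},\qquad\omega\le(C\ell/n)^k.\tag{8}$$

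In particular, $\omega\lesssim\sqrt k$ always, and $\omega\lesssim e^{-c_0k}$ for $\lambda\ge2/n$.

*Step 2: Fourier bounds.* Put $\hat f(\theta)=\sum_xf(x)e^{\mathrm i\theta x/M}$ for $|\theta|\le\pi M$. We use two representations of $\hat f$.

For the first, let $\alpha_j=\varphi+\theta(b_j-\bar b)$ and $\chi(\varphi,\theta)=\mathbb E_\xi\exp(\mathrm i\sum(\xi_j-p_j)\alpha_j)$. Then

$$\hat f(\theta)e^{-\mathrm i\theta m}=\frac1{2\pi}\int_{-\pi}^\pi\chi\,d\varphi,\qquad|\chi|\le\exp\Big(-\sum\nu_j(1-\cos\alpha_j)\Big).\tag{9}$$

We claim that, for $|\theta|\le1$ and $|\varphi|\le\pi$,

$$|\chi|\le\exp\big(-c_0k\min(1,\varphi^2+\ell^2\theta^2)\big).\tag{10}$$

Recall that $\nu_j\gtrsim k/\ell$ for $j\le\ell$. If $|\varphi|\ge2|\theta|\max_{j\le\ell}|b_j-\bar b|$, then $|\varphi|\gtrsim\ell|\theta|$, and each $\alpha_j$ with $j\le\ell$ is at distance at least $|\varphi|/2$ from $2\pi\mathbb Z$. This gives (10).

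Otherwise $|\varphi|\lesssim\ell|\theta|$. Take $r=\min(\lfloor\ell/4\rfloor,\lfloor2/|\theta|\rfloor)\ge2$. For each $j\le\ell/2$ we have $r|\theta|/2\le|\alpha_{j+r}-\alpha_j|\le3$. So one of these two phases is at distance $\gtrsim\min(1,\ell|\theta|)$ from $2\pi\mathbb Z$. This again gives (10).

For the second representation, let $\zeta_j=e^{(-\lambda+\mathrm i\theta)b_j}$. Then $\hat f=y^k\prod(1-p_j)\,e_k(\zeta)$. Apply Parseval's identity to $\prod(1+z\zeta_j)$ on the circle $|z|=s$. Using $|1+z\zeta_j|^2=1+s^2|\zeta_j|^2+2\operatorname{Re}(z\zeta_j)$ and $1+x\le e^x$, we get

$$|\hat f(\theta)|^2\le\Big(\frac{Ck}{\ell s}\Big)^{2k}\exp\Big(Cs^2\ell+2s\Big|\sum_j\zeta_j\Big|\Big)\qquad(s>0).\tag{11}$$

The same bound holds for $\mathbb E_a|\hat f|^2$ with $\sum\mathbb E_a\zeta_j$ in place of $\sum\zeta_j$. To see this, first bound $y^k\prod(1-p_j)$ by $(Ck/\ell)^k$, then factor the expectation by independence, and then apply $1+x\le e^x$.

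The means form a geometric sum. For every $n'\le n$ and $0<|\theta|\le\pi M$,

$$\Big|\sum_{j\le n'}\mathbb E_a\zeta_j\Big|=\frac1M\Big|\sum_{x=0}^{n'M-1}e^{(-\lambda+\mathrm i\theta)x/M}\Big|\lesssim\frac1{|\theta|}.\tag{12}$$

Split the inversion formula $f(x)=\frac1{2\pi M}\int\hat f(\theta)e^{-\mathrm i\theta x/M}d\theta$ at $|\theta|=\ell^{-1/2}$. This writes $f=f^{\rm lo}+f^{\rm hi}$, and both parts are real.

*Step 3: low frequencies.* Put $D=1/(2\pi M\tau\sqrt V)$. We show that, for real $x$ with $|x/M-m|\le2$,

$$f^{\rm lo}(x)=(1+o(1))D,\qquad(f^{\rm lo})'(x)=o\big(D/(M\tau)\big).\tag{13}$$

Since $\tau\ell^{-1/2}\to\infty$, both estimates follow by Fourier inversion from

$$\int_{|\theta|\le\ell^{-1/2}}(1+\tau|\theta|)\,\Big|\sqrt{2\pi V}\,\hat f(\theta)e^{-\mathrm i\theta m}-e^{-\tau^2\theta^2/2}\Big|\,\tau\,d\theta=o(1).\tag{14}$$

First consider the part with $|\theta|\le k/\ell$. Set $u=\varphi\sqrt V$ and $v=\tau\theta$ in (9). Then $\sum\nu_j\alpha_j^2=u^2+v^2$ and $\sum\nu_j|\alpha_j|^3\lesssim(|u|^3+|v|^3)/\sqrt k$. By Lyapunov's theorem, $\chi\to e^{-(u^2+v^2)/2}$ uniformly on compact sets. By (10), $|\chi|\le e^{-c_0(u^2+v^2)}+e^{-c_0k}$, and the region has $|u|\lesssim\sqrt k$ and $|v|\lesssim k^{3/2}$. So this part of (14) is $o(1)$.

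Next consider $k/\ell<|\theta|\le\ell^{-1/2}$. Here

$$\sum_j|\zeta_j-\mathbb E_a\zeta_j|\lesssim(\lambda+|\theta|)\ell\lesssim1/|\theta|,$$

so $|\sum\zeta_j|\lesssim1/|\theta|$ by (12). Taking $s=\sqrt k|\theta|$ in (11) gives $|\hat f|\le(C\sqrt k/(\ell|\theta|))^k$. The contribution of $\hat f$ to (14) is therefore at most

$$Ck^{3/2}\int_k^\infty z\,(C\sqrt k/z)^k\,dz=o(1).$$

The Gaussian term is also negligible on this range. This proves (13).

*Step 4: high frequencies.* Let $|\theta|>\ell^{-1/2}$. The averaged form of (11), with $s=\sqrt{k/\ell}$, and (12) give

$$\mathbb E_a|\hat f|^2\le(Ck/\ell)^k.$$

We also need a bound for $k$ comparable to $n$. By (12) with $\lambda=0$, the sum $\sum_{j\le\ell}e^{\mathrm i\theta b_j}$ has mean $O(\sqrt\ell)$. By Hoeffding's inequality, its modulus exceeds $\ell/2$ with probability at most $4e^{-c_0\ell}$. Outside that event, (9) gives $|\hat f|\le e^{-c_0k}$. Hence $\mathbb E_a|\hat f|^2\lesssim e^{-c_0k}$.

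Put $\delta_k=\min\{(Ck/n)^k,e^{-c_0k}\}$, with suitable constants. Parseval's identity and (8) give

$$\mathbb E_a\big[\omega\|f^{\rm hi}\|_2^2\big]\lesssim\delta_k,\qquad\omega_{1/k}\lesssim\delta_k.\tag{15}$$

*Step 5: summation over $x$.* Let $\partial(x)=(\sqrt{P(x+1)}-\sqrt{P(x)})^2$. Consider an integer $x$ with $m\le x/M<m+1$. At $x$ and $x+1$ we have $|\sqrt f-\sqrt{f^{\rm lo}}|\le|f^{\rm hi}|/\sqrt{f^{\rm lo}}$. Combine (7), (13) and $(\alpha+\beta)^2\le(1+1/k)\alpha^2+(1+k)\beta^2$ to obtain

$$\partial(x)\le\frac{\omega D}{4M^2}\big(\lambda^2+o(\lambda^2+\tau^{-2})\big)+\frac{Ck\omega}D\big(f^{\rm hi}(x)^2+f^{\rm hi}(x+1)^2\big).$$

Sum over the $M$ integers in this window, and integrate with respect to $|dm|=\tau^2d\lambda$. Every $x$ with $m_{1/k}+1\le x/M\le m_0$ receives total weight one. The smaller $x$ contribute at most $2P(\{x\le M(m_{1/k}+2)\})$, which is $O(\omega_{1/k})$ by (7). Therefore

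$$\sum_{x\le Mm_0}\partial(x)\le\frac I{4M^2}+Z_k,\qquad I=\int_0^{1/k}\frac{\omega\tau}{2\pi\sqrt V}\big(\lambda^2+o(\lambda^2+\tau^{-2})\big)d\lambda.$$

Here $Z_k\ge0$, and $\mathbb E_aZ_k\lesssim n^6M\delta_k$ by (15) and $k\tau^3\sqrt V\lesssim n^6$.

To evaluate $I$, first take $\lambda\le2/n$ and substitute $\lambda=u/\tau_0$. For bounded $u$ we have $\lambda n=o(1)$. So each $\nu_j$ is $1+o(1)$ times its value at $\lambda=0$, and the same holds for $V$ and for $\tau^2=\min_b\sum\nu_j(b_j-b)^2$. By (8), the integrand of $\tau_0^2I$ in the variable $u$ tends to $u^2e^{-u^2/2}/\sqrt{2\pi}$. It is dominated by $C(1+u^2)e^{-c_0u^2}$. This range contributes $1/2+o(1)$ to $\tau_0^2I$.

For $\lambda>2/n$, substitute $z=\lambda n$. By (6) and (8), this range contributes at most

$$Ck\int_2^\infty z\min\{e^{-c_0k},(C/z)^k\}\,dz=o(1).$$

The point $Mm_0$ is the mean of $P$. The reflected data $nM-1-a_{n+1-j}$ have the same distribution as $a$, so the same argument bounds the terms on the other side of the mean. Also $M^2\tau_0^2=(1-1/n)k^2v_k\sigma_a^2$. Thus

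$$H^2(P,P+1)\le\frac{1+o(1)}{4k^2v_k\sigma_a^2}+Z'_k,\qquad Z_k'\ge0,\quad\mathbb E_aZ'_k\lesssim n^6M\delta_k.\tag{16}$$

*Step 6: choice of $M$.* There is an absolute $C_1$ with $\delta_k\le(C_1K/n)^K$ for all $K\le k\le n/2$. Indeed, $(Ck/n)^k$ decreases for $k\le n/(eC)$. For larger $k$, a large enough $C_1$ gives $e^{-c_0k}\le e^{-n/(eC_1)}\le(C_1K/n)^K$.

Take $C_0\ge2C_1$ and

$$M=\big\lfloor n^{-4}(n/(C_1K))^{K/3}\big\rfloor.$$

Since $n/(C_1K)\ge2$, we have $M\to\infty$. Moreover $N_-=O(M^2/n)$, which gives the variance claim. Some realization of $a$ satisfies

$$\sum_kZ'_k\lesssim n^7M(C_1K/n)^K\le n^{-5}M^{-2}.$$

The main term in (16) is $\gtrsim n^{-3}M^{-2}$. So this realization works for all $k$ at once. ∎

### C. Proof of Theorem 1

*Part (a).* Let $a_i=\nabla F_i(\mathbf w)$, and let $8\gamma$ be the lower bound of Lemma 1 for $k=K$. Suppose that $a'$ has the wrong total, so that $\delta=\sum a_i-\sum a'_i\ne0$. By complementation,

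$$H(P_{a,n-K},P_{a',n-K})=H(P_{a,K},P_{a',K}+\delta).$$

The triangle inequality and Lemma 1 now give

$$H(P_{a,K},P_{a',K})+H(P_{a,n-K},P_{a',n-K})\ge\sqrt{8\gamma}.$$

Affinities multiply over independent observations. Hence the affinity of $Q_a$ and $Q_{a'}$ is at most $1-\gamma$.

Some candidate is at least as likely as $a$. To see this, take all equations of the form in step 2 of the algorithm that $a$ satisfies. Select at most $n$ of them whose coefficient vectors span those of the rest. The resulting candidate $a'$ satisfies all these equations, so $Q_{a'}(Y_j)\ge Q_a(Y_j)$ for every $j$. An error therefore requires a candidate with the wrong total and with likelihood ratio at least one.

There are at most $(2N2^n)^n$ lists. Fix one, and condition on the at most $n$ pairs $Y_j$ that it mentions. This fixes its candidate. Those pairs contribute at most $4^{n^2}$ to the likelihood ratio, because every atom of $Q_a$ has mass at least $4^{-n}$.

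If the total is wrong, apply Markov's inequality to the square root of the ratio on the remaining pairs. The full ratio is at least one with probability at most $2^{n^2}(1-\gamma)^{N-n}$. The error probability is thus at most

$$(2N4^n)^ne^{-\gamma(N-n)}.$$

Since $\ln(1/\gamma)=O(n)$, this is at most $e^{-\gamma N/2}$ whenever $N\ge Cn^2/\gamma$. For large $C_0$, the assumption $J\ge N_+$ implies both this condition and $\gamma N/2\ge2J/N_+$.

*Part (b).* Take $a$ from Lemma 2, with mean $\bar a$. For a scale $\alpha>0$ and an integer $s$, consider the instance

$$F_i^s(w)=\frac c2\big(w-\alpha(s+a_i-\bar a)\big)^2.\tag{17}$$

Its error is $\frac c2(w-\alpha s)^2$, and its gradient variance is $c^2\alpha^2\sigma_a^2$. At any model, observing (1) is equivalent to observing one sample of $P_{a,k}+ks$.

Let $\rho_k$ be the affinity of these laws at $s$ and $s+1$. The triangle inequality gives $H(P_{a,k},P_{a,k}+k)\le kH(P_{a,k},P_{a,k}+1)$. Since $v_k\ge n^{-2}$, Lemma 2 yields

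$$-\ln\rho_k\le\frac{1+o(1)}{8v_k\sigma_a^2}=o\Big(\frac1{1+N_-}\Big).\tag{18}$$

Include the algorithm's randomness and the sorted response times in the transcript. Let $\mathbb E_*$ refer to the run in which each observation is drawn from the normalized geometric mean of its laws at $s$ and $s+1$. Factoring the transcript probabilities shows that the affinity of the two transcript laws is

$$\mathbb E_*\prod_j\rho_{k_j}\ \ge\ \exp\Big(\mathbb E_*\sum_j\ln\rho_{k_j}\Big).\tag{19}$$

With at most $N_-$ iterations this is $1-o(1)$, so the total variation distance is $o(1)$. For small $\alpha$, the instances $s=0$ and $s=1$ lie in $\mathcal F$ and have different gradients at $0$. Their success probabilities sum to at most $1+o(1)$, which is below $4/3$ when $C_0$ is large. ∎

### D. Proof of Theorem 2

Use (17) with $\alpha=\sigma/(c\sigma_a)$, and put $S=\lfloor\sqrt{2\Delta/c}/\alpha\rfloor+1$. All instances with $|s|<S$ lie in $\mathcal F$. Give them the prior $q(s)=S^{-1}\cos^2(\pi s/(2S))$, which satisfies $\sum_s\sqrt{q(s)q(s+1)}=\cos(\pi/(2S))$.

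Let $\psi_s$ be the square root of the joint density of $s$ and the transcript, with $\psi_s=0$ for $|s|\ge S$. Put $\rho=\sum_s\int\psi_s\psi_{s+1}$. Since $1/v_k\le\mu_k/\Gamma$, inequalities (18) and (19) give

$$1-\rho\le\frac{\pi^2}{8S^2}+\frac{(1+o(1))\,t}{8\Gamma\sigma_a^2}\le x:=\frac{(1+o(1))\,\sigma^2}{16c\,\sigma_a^2E(t)}.$$

The assumption on $E(t)$ and Lemma 2 imply $x=o(1)$.

We finish with the Weiss–Weinstein argument. Let $\hat s=\hat w/\alpha$. Shifting the summation index gives

$$\rho=\sum_s\int(s-\hat s)\,\psi_s\,(\psi_{s-1}-\psi_{s+1}).$$

Also $\sum_s\int(\psi_s-\psi_{s+1})^2=2(1-\rho)$. Cauchy–Schwarz and the triangle inequality therefore give $\rho^2\le8(1-\rho)\,\mathbb E(s-\hat s)^2$. The error, averaged over the prior, is

$$\frac{c\alpha^2}2\,\mathbb E(s-\hat s)^2\ge\frac{\sigma^2}{16c\,\sigma_a^2}\cdot\frac{(1-x)^2}x=(1-o(1))E(t).$$

Some instance has at least this error. ∎

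**Remark 1** (A real deadline). Suppose instead that the algorithm may use every iteration completed by wall-clock time $t$. Let $\beta=\max_{k\in\mathcal K}\mathbb E[X_{(k)}^2]/\mu_k$ be finite. Then Theorem 2 still holds provided $t/\beta\to\infty$.

Indeed, the proof needs only $\mathbb E_*\sum_j\mu_{k_j}\le(1+o(1))t$, and response times keep their law under $\mathbb E_*$. Truncate each duration at $z=\sqrt{\beta t}$. The truncated durations of the iterations started by time $t$ sum to at most $t+z$. Each has conditional mean at least $\mu_{k_j}(1-\beta/(4z))$, because $\min(X,z)\ge X-X^2/(4z)$. Taking expectations gives the required bound.

### E. Proof of Theorem 3

By Cauchy–Schwarz, every $(n-K)$-average is within $\sigma\sqrt{K/(n-K)}\le\sigma$ of $\nabla F(\mathbf w)$. The projection therefore leaves a correct output unchanged, and it always ensures $\|\tilde{\mathbf g}-\nabla F\|\le2\sigma$. By Theorem 1(a), conditionally on the past,

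$$\mathbb E\|\tilde{\mathbf g}-\nabla F\|^2\le4\sigma^2e^{-2J/N_+}.$$

Smoothness gives

$$F(\mathbf w-\tilde{\mathbf g}/L)\le F(\mathbf w)-\frac{\|\nabla F\|^2}{2L}+\frac{\|\tilde{\mathbf g}-\nabla F\|^2}{2L}.$$

Use $\|\nabla F\|^2\ge2c(F-F^\star)$, take expectations, and iterate. The iteration count follows by making each of the two resulting terms at most $\varepsilon/2$. ∎

## VI. Conclusion

We studied a master that sees only fastest-$k$ averages, with *iid* response times and $K\le k\le n-K$. For $K\to\infty$ and $K=o(n)$, exact gradient recovery takes $\binom nK^{2/3+o(1)}$ iterations. Down to the corresponding accuracy, no rule for adapting $k$ and no processing of the averages beats the $1/t$ rate in the worst case. Beyond it, alternating between two values of $k$ does.

Three questions remain open. Our bounds differ by a factor $e^{O(K)}n^{O(1)}$, so they do not determine the exponent when $K$ is proportional to $n$. Our upper bound uses both $K$ and $n-K$, and we do not know whether a single fixed $k$ achieves the exponent $2/3$. Finally, we do not know how to replace the exhaustive search in Algorithm 1 by an efficient decoder.
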